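# MINIMAX RESAMPLING WEIGHTS FOR A PARAMETRIC FAMILY OF FEYNMAN–KAC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One particle system can approximate a whole family of Feynman–Kac distributions, indexed by a compact convex subset of $\mathbb R^d$, if its resampling weights are common to all models and its importance weights depend on the parameter. We ask which resampling weights give the best worst-case accuracy. The proposal kernels are fixed and strongly mixing, and the logarithms of the weight functions are bounded and smooth. Resampling each particle in proportion to the largest normalized weight it receives from any model gives smooth unbiased estimates of all the normalizing constants. Their relative variance is at most $\exp(Cn^{1+d/2}/N)-1$, for $n$ time steps and $N$ particles. Under an identifiability condition, no unbiased selection mechanism improves on the order $n^{1+d/2}/N$, and we obtain the minimax variance with its exact constant when $N/n^{1+d/2}\to\infty$. For time-homogeneous models, this constant is a weighted Fisher volume of the family.

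## INTRODUCTION

Let $\{X_k,\,k\ge0\}$ be a Markov chain on a measurable space $E$, with initial distribution $p_0$ and transition kernels $P_k$. To each parameter $\theta$ attach positive weight functions $W_k^\theta(x,x')$, and set

$$\langle\gamma_n^\theta,\phi\rangle=\mathbb E\Big[\phi(X_n)\prod_{k=0}^nW_k^\theta(X_{k-1},X_k)\Big],\qquad Z_n^\theta=\langle\gamma_n^\theta,1\rangle,\qquad\mu_n^\theta=\frac{\gamma_n^\theta}{Z_n^\theta}.$$

In a hidden Markov model, $Z_n^\theta$ is the likelihood and $\mu_n^\theta$ is the filter. Le Gland [15] approximates all these distributions at once by

$$\mu_k^{\theta,N}=\sum_{i=1}^Nu_k^i(\theta)\,w_k^i\,\delta_{\xi_k^i},$$

where

- the positions $\xi_k^i$ and the resampling weights $w_k^i$ are generated under a reference model,
- only the importance weights $u_k^i(\theta)$ vary with $\theta$.

He observes [15, Remark 1.1] that this approximation is regular in $\theta$ but inaccurate far from the reference, whereas separate particle systems are accurate but irregular. The loss of accuracy is in fact exponential in time, see Remark 3.4.

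The resampling weights need not come from a reference model, however. The question studied here is: *if they may depend in any way on the particles and on their weight functions, how small can the worst variance over the family be made?*

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $U\supset\Theta$ be open, bounded and convex. On path-space, write

$$\ell_k^\theta(x_{0:k})=\sum_{j=0}^k\log W_j^\theta(x_{j-1},x_j),\qquad L_k^\theta=\frac{\exp\ell_k^\theta}{Z_k^\theta}.$$

Three assumptions are used.

- **(R)** The function $\log W_k^\theta(x,x')$ is $C^3$ in $\theta\in U$. It is bounded together with its first three derivatives, uniformly in $(k,\theta,x,x')$.
- **(M)** There are $\epsilon_0>0$ and probability distributions $\nu_k$ such that $\epsilon_0\nu_k\le P_k(x,\cdot)\le\epsilon_0^{-1}\nu_k$ for all $k,x$.
- **(I)** There are $c,C>0$ such that $\mathbb E(L_k^\theta L_k^{\theta'})^{1/2}\le Ce^{-ck|\theta-\theta'|^2}$ for all $k$ and all $\theta,\theta'\in U$.

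The last one is an identifiability condition, and Remark 3.4 gives a criterion for it. Stationarity is not required, so the weight functions may depend on a fixed sequence of observations.

Under (R) and (M), we show that a rule with no tuning parameter keeps every importance weight below $Cn^{d/2}$, for every $\theta\in\Theta$ and every realization. This makes the approximation both regular and uniformly accurate with polynomially many particles. If (I) also holds, the rule has optimal order for $N\ge n^{1+d/2}$. When $N/n^{1+d/2}\to\infty$ we identify the minimax variance exactly. For a time-homogeneous model the answer is

$$\inf_{\text{schemes}}\ \sup_{\theta\in\Theta}\ \operatorname{var}\frac{Z_n^{\theta,N}}{Z_n^\theta}\ \sim\ \frac{n^{1+d/2}}{N}\,\frac{1}{(1+\frac d2)(4\pi)^{d/2}}\int_\Theta\sigma^2(\theta)\sqrt{\det I(\theta)}\,d\theta .$$

Here $I$ is the Fisher information rate of the path distributions, and $\sigma$ is an explicit averaged one-step standard deviation. The infimum is over all unbiased selection mechanisms followed by independent moves with the kernels $P_k$.

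For a single model, a variance of order $n/N$ is classical [3], and optimal resampling weights are derived in [8, 5]. Webber, Aristoff and Simpson [20] prove a sharp lower bound for weighted ensemble estimates of one ergodic average. We borrow from them the separation of selection and mutation variances, and the use of bins. Smooth likelihood approximations are surveyed in [14], and the reweighting of one run is used for optimization in [19]. Static importance sampling for several targets is studied in [10, 4, 1], and flat-histogram chain growth [17] pursues a similar aim by splitting.

Our weights are particle versions of two constructions from universal coding: Shtarkov's normalized maximum likelihood [18] and the Jeffreys mixture [6]. The factor $(k/4\pi)^{d/2}\int\sqrt{\det I}$ is the one found by Yagli, Altuğ and Verdú [21] for the minimax Rényi redundancy of order two of memoryless sources on a finite alphabet. To our knowledge, neither the minimax order nor the constant was known for a particle system shared by a continuum of models.

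Section 1 defines the schemes, and Section 2 analyzes the tuning-free rule in Theorem 2.2. Section 3 collects estimates in path-space. The lower bound is Theorem 4.2. It is matched in Theorem 5.2, and made explicit in Proposition 5.3.

Throughout, (R) and (M) are in force. Time $-1$ has a single state, with $P_0(x,\cdot)=\nu_0=p_0$ and $Z_{-1}^\theta=1$. Constants $c,C>0$ may change from line to line and never depend on $k,n,N,\theta$. The closed $\delta$-neighbourhood of $\Theta$ is denoted by $\Theta_\delta$. We fix $\delta_0\in(0,1)$ with $\Theta_{2\delta_0}\subset U$, and put $K=\Theta_{\delta_0}$. The parameter $\theta$ is often omitted.

## 1. PARTICLE APPROXIMATION OF A FAMILY OF MODELS

Fix the horizon $n\ge1$. Let $R_k=W_kP_k$ and $H_k=R_{k+1}\cdots R_n1$, with $H_n=1$. For $-1\le k<n$, set

$$G_k(x,x')=\frac{W_{k+1}(x,x')\,H_{k+1}(x')}{\langle\mu_k,H_k\rangle}.$$

Denote by $h_k(x)$ and $s_k(x)$ the mean and the standard deviation of $G_k(x,\cdot)$ under $P_{k+1}(x,\cdot)$. Put $h_n=1$ and $\bar s_k=(s_k^2+h_k^2)^{1/2}$. By (R) and (M), $H_k(x)\le CH_k(y)$ for all $x,y$. Hence $G_k$ and $h_k$ take values in $[c,C]$.

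Let $\mathbb P_k^\theta$ be the distribution with density $L_k^\theta$ with respect to the law of $X_{0:k}$. Under $\mathbb P_k^\theta$ the coordinates form a Markov chain. By the same ratio bound, its transitions have densities in $[c,C]$ with respect to the $\nu_j$. Doeblin's argument gives $\varrho<1$ such that

$$\operatorname{osc}\ \mathbb E_k^\theta[\Psi(X_{l:k})\mid X_j=\cdot\,]\le2\varrho^{\,l-j}\|\Psi\|_\infty,\qquad j\le l\le k. \tag{1}$$

In particular, covariances between bounded functions of $X_{0:j}$ and of $X_{l:k}$ are $O(\varrho^{\,l-j})$.

A *scheme* maintains at most $N$ particles $\xi_k^i$, each carrying a measurable weight function $v_k^i(\theta)\ge0$. It starts at time $-1$ with one particle of weight $1$. Given the history $\mathcal F_k$, it makes two steps.

- *Selection.* An arbitrary randomized rule produces at most $N$ ancestors $\tau^i$ and functions $\hat v_k^i(\theta)\ge0$, subject to
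$$\mathbb E\Big[\sum_{i:\,\tau^i=j}\hat v_k^i(\theta)\ \Big|\ \mathcal F_k\Big]=v_k^j(\theta)\quad\text{for all }j\text{ and }\theta .$$
- *Mutation.* The positions $\xi_{k+1}^i\sim P_{k+1}(\xi_k^{\tau^i},\cdot)$ are drawn independently given all that precedes, and $v_{k+1}^i(\theta)=\hat v_k^i(\theta)\,W_{k+1}^\theta(\xi_k^{\tau^i},\xi_{k+1}^i)$.

The output is $\gamma_k^{\theta,N}=\sum_iv_k^i(\theta)\delta_{\xi_k^i}$, with total mass $Z_k^{\theta,N}$ and normalized version $\mu_k^{\theta,N}$.

Let $\xi_k^{\bullet,i}$ be the ancestral path of particle $i$, and put $q_k^i=v_k^i/Z_k$ and $\hat q_k^i=\hat v_k^i/Z_k$. Induction on $k$ gives, for $\Psi\ge0$,

$$\mathbb E\sum_iq_k^i(\theta)\,\Psi(\xi_k^{\bullet,i})=\mathbb E\sum_i\hat q_k^i(\theta)\,\Psi(\xi_k^{\bullet,\tau^i})=\mathbb E_k^\theta\Psi . \tag{2}$$

As in [7], the variables $M_k=\sum_iq_k^ih_k(\xi_k^i)$ and $\hat M_k=\sum_i\hat q_k^ih_k(\xi_k^{\tau^i})$ interlace into a martingale

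$$1=M_{-1},\ \hat M_{-1},\ M_0,\ \dots,\ M_n=Z_n^{\theta,N}/Z_n^\theta .$$

The quantity of interest is $V(\theta)=\operatorname{var}M_n$.

Resampling weights enter through the following *binned schemes*. Choose, as functions of the history, positive weights $w_k^j$ with sum $1$ and a partition of the particles into bins. For a given integer $N'$, draw $N_B=\lceil N'w_k(B)\rceil$ independent ancestors in each bin $B$, with probabilities $w_k^j/w_k(B)$, and set

$$\hat v_k^i(\theta)=\frac{w_k(B)}{N_B}\,\frac{v_k^{\tau^i}(\theta)}{w_k^{\tau^i}} .$$

The budget is respected if $N'$ plus the number of bins is at most $N$. It is also respected with a single bin and $N'=N$, in which case the scheme is called *multinomial*. In every binned scheme,

$$\log v_k^i(\theta)-\ell_k^\theta(\xi_k^{\bullet,i})\quad\text{does not depend on }\theta, \tag{3}$$

so the approximation is as smooth in $\theta$ as the model. With $\pi_k^i=v_k^i/\sum_jv_k^j$, the importance weights are $u_k^i(\theta)=\pi_k^i(\theta)/w_k^i$.

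Let $\mathcal V_{n,N}$ be the infimum of $\sup_\Theta V$ over all schemes, and let $\mathcal V_{n,N}^{\rm mult}$ be the infimum over multinomial schemes.

**Remark 1.1.** The algorithm of [15] is the multinomial scheme with $w_k^i$ proportional to a reference weight function. The general class also contains independent filters run at several reference values with the kernels $P_k$ and glued by a partition of unity in $\theta$.

**Lemma 1.2.** *For a multinomial scheme,*

$$\operatorname{var}(M_{k+1}\mid\mathcal F_k)=\frac1N\Big[\sum_j\frac{(q_k^j\,\bar s_k(\xi_k^j))^2}{w_k^j}-M_k^2\Big]. \tag{4}$$

*For a binned scheme, let $\Phi^j=q_k^jh_k(\xi_k^j)/w_k^j$, and let $\Phi^j_{\min}$ be the minimum of $\Phi$ over the bin of $j$. Then*

$$\operatorname{var}(M_{k+1}\mid\mathcal F_k)\le\frac1{N'}\sum_j\frac{(q_k^j\,s_k(\xi_k^j))^2}{w_k^j}+\frac1{N'}\sum_jq_k^jh_k(\xi_k^j)\,(\Phi^j-\Phi^j_{\min}). \tag{5}$$

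*Proof.* A draw from $B$ adds $(w_k(B)/N_B)\,(q_k^\tau/w_k^\tau)\,G_k(\xi_k^\tau,\xi')$ to $M_{k+1}$. Let $\mathbb E_B$ denote the average under $w_k/w_k(B)$ on $B$. The conditional variance is

$$\sum_B\frac{w_k(B)^2}{N_B}\big[\mathbb E_B(qs/w)^2+\operatorname{var}_B\Phi\big].$$

With one bin this is (4). For (5), use $w_k(B)/N_B\le1/N'$ and $\operatorname{var}_B\Phi\le\mathbb E_B(\Phi-\Phi_{\min})^2\le\mathbb E_B[\Phi(\Phi-\Phi_{\min})]$. ∎

## 2. PARTICLE APPROXIMATION WITH THE SMALLEST IMPORTANCE WEIGHTS

The largest importance weight $\max_{i,\theta}\pi_k^i(\theta)/w_k^i$ is minimized by

$$w_k^{{\max},i}=\frac{\max_{\theta\in\Theta}\pi_k^i(\theta)}{S_k},\qquad S_k=\sum_j\max_{\theta\in\Theta}\pi_k^j(\theta), \tag{6}$$

and the minimum equals $S_k$. Because of the random normalization, the curvature of $\log\pi_k^i$ can be of order $k^2$, so a grid in $\theta$ only gives $S_k=O(k^d)$. The next lemma halves the exponent for every configuration of the particles. Its change of variables is Minty's parametrization of a monotone graph [16].

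**Lemma 2.1.** *Let $\Theta$ have diameter $D$. Let $\ell^1,\dots,\ell^N$ be $C^2$ functions with $|\nabla\ell^i|\le A$ and $\nabla^2\ell^i\succeq-A\,\mathrm{Id}$ on $\Theta$, where $A>0$. Put $\pi^i=e^{\ell^i}/\sum_je^{\ell^j}$. Then*

$$\sum_i\max_\Theta\pi^i\le e^{d/4}\Big(1+\sqrt{8AD(1+D)}\Big)^d .$$

*Proof.* Add $\frac A2|\theta-\theta_0|^2$, with $\theta_0\in\Theta$, to every $\ell^i$. The $\pi^i$ are unchanged, and the $\ell^i$ become convex with gradients bounded by $A'=A(1+D)$.

Let $\psi=\log\sum_je^{\ell^j}$. Let $\theta^i$ maximize $\pi^i$ on $\Theta$, and put $y^i=\nabla\ell^i(\theta^i)$. Maximality of $\theta^j$ and convexity give

$$\psi(\theta^j)-\psi(\theta^i)\le\ell^j(\theta^j)-\ell^j(\theta^i)\le y^j\cdot(\theta^j-\theta^i),\qquad\ell^i(\theta^j)-\ell^i(\theta^i)\ge y^i\cdot(\theta^j-\theta^i).$$

Set $t=\sqrt{2A'/D}$ and $z^i=t\theta^i+y^i/t$. Since $4\,a\cdot b\le|a+b|^2$,

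$$\log\frac{\pi^i(\theta^j)}{\pi^i(\theta^i)}\ge-(y^i-y^j)\cdot(\theta^i-\theta^j)\ge-\tfrac14|z^i-z^j|^2 .$$

Consider a unit cube containing some $z^j$. The sum of $\pi^i(\theta^i)$ over all $z^i$ in this cube is at most $e^{d/4}\sum_i\pi^i(\theta^j)=e^{d/4}$. Finally, all the $z^i$ lie in a cube of side $tD+2A'/t=\sqrt{8A'D}$, which is covered by at most $(1+\sqrt{8A'D})^d$ unit cubes. ∎

By (3) and (R), the lemma applies to $\log v_k^i$ with $A=C(k+2)$. Thus every binned scheme satisfies, surely,

$$S_k\le C(k+2)^{d/2}. \tag{7}$$

**Theorem 2.2.** *Assume (R) and (M), and use the multinomial scheme with weights (6). Then $Z_n^{\theta,N}$ is unbiased. For all $n,N\ge1$, $\theta\in\Theta$, $\|\phi\|_\infty\le1$ and $0<\varepsilon\le1$,*

$$V(\theta)\le\exp\Big(\frac{Cn^{1+d/2}}N\Big)-1,\qquad\mathbb E\,\langle\mu_n^{\theta,N}-\mu_n^\theta,\phi\rangle^2\le\frac{Cn^{d/2}}N,$$

$$\mathbb P\Big[\sup_{\theta\in\Theta}\Big|\log\frac{Z_n^{\theta,N}}{Z_n^\theta}\Big|>\varepsilon\Big]\le C\Big(\frac n\varepsilon\Big)^d\exp\Big(-\frac{cN\varepsilon^2}{n^{1+d/2}}\Big).$$

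*Proof.* We have $q_k^j/w_k^j\le S_k\sum_lq_k^l\le CS_kM_k$. Hence $M_{k+1}=M_k\,N^{-1}\sum_iY^i$, where the variables

$$Y^i=\frac{q_k^{\tau^i}\,G_k(\xi_k^{\tau^i},\xi_{k+1}^i)}{w_k^{\tau^i}M_k}$$

are conditionally i.i.d., with mean $1$ and $0<Y^i\le Cn^{d/2}$. Their variance is therefore at most $Cn^{d/2}$. So $\mathbb EM_{k+1}^2\le(1+Cn^{d/2}/N)\,\mathbb EM_k^2$, which gives the first bound.

For the second bound, let $\phi_k=R_{k+1}\cdots R_n\phi/H_k$ and $A_k=\langle\gamma_k^N,H_k\phi_k\rangle/\langle\gamma_k^N,H_k\rangle$. Then $A_{-1}=\langle\mu_n,\phi\rangle$, $A_n=\langle\mu_n^N,\phi\rangle$, and

$$A_{k+1}-A_k=\frac{N^{-1}\sum_iY^i\,(\phi_{k+1}(\xi_{k+1}^i)-A_k)}{N^{-1}\sum_iY^i}.$$

The numerator is conditionally centred. Since $A_k$ is an average of values of $\phi_{k+1}$, (1) gives $|\phi_{k+1}-A_k|\le2\varrho^{\,n-k-1}$. The inequality $|a/b|\le|a|+|a/b|\,|1-b|$ then bounds the $L^2$ norm of $A_{k+1}-A_k$ by $C\varrho^{\,n-k-1}(n^{d/2}/N)^{1/2}$. It remains to sum over $k$.

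For the third bound we use Freedman's inequality [9]. It states that a centred martingale with increments bounded by $b$ and predictable variation at most $v$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt))$. Stop $M_k$ when $|M_k-1|>t$, with $t\le\frac12$, and reveal the particles one at a time. Then $b\le Cn^{d/2}/N$ and $v\le Cn^{1+d/2}/N$, so

$$\mathbb P[|M_n-1|>t]\le2\exp(-cNt^2/n^{1+d/2}).$$

Both $\log Z_n^{\theta,N}$ and $\log Z_n^\theta$ are $Cn$-Lipschitz in $\theta$. Take $t=\varepsilon/4$ and a union bound over a net of mesh $c\varepsilon/n$. ∎

**Remark 2.3.** The first bound extends as follows. Take the maxima in (6) over $K$, which preserves (7), and consider any binned scheme with $w_k^j\ge\delta\,w_k^{{\max},j}$. For $\theta\in K$, the right side of (5) is at most $Cn^{d/2}M_k^2/(\delta N')$. The argument also applies to a horizon $k\le n$ and a positive terminal function $\phi$ with $\sup\phi\le\kappa\inf\phi$, because the corresponding functions $H$ still have bounded ratios. Therefore

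$$\mathbb E\Big|\frac{\langle\gamma_k^{\theta,N},\phi\rangle}{\langle\gamma_k^\theta,\phi\rangle}-1\Big|^2\le\exp\Big(\frac{C_\kappa n^{1+d/2}}{\delta N'}\Big)-1,\qquad\theta\in K,\quad k\le n. \tag{8}$$

**Remark 2.4.** The rule (6) uses neither the horizon nor any unknown feature of the model. If $\log W_k^\theta$ is affine in $\theta$, each function $v_k^i$ is stored as $d+1$ numbers, and $\log\pi_k^i$ is concave.

## 3. LOCAL ASYMPTOTICS IN PATH-SPACE

For $k\ge1$, define

$$I_k(\theta)=\frac1k\operatorname{cov}_k^\theta(\nabla\ell_k^\theta),\qquad J_k(\theta)=\sqrt{\det I_k(\theta)} .$$

In a hidden Markov model, $I_k$ is the missing information per observation. A family of functions $f=(f_k^\theta(x))$, which may depend on $n$, is called *regular* if it is nonnegative, bounded and equicontinuous in $\theta\in K$, uniformly in $(n,k,x)$.

**Lemma 3.1.** *The matrices $I_k$ are bounded and equicontinuous on $U$, and $\|\nabla^2\log L_k^\theta\|\le Ck$. The maps $\theta\mapsto\mu_k^\theta$, in total variation, and $\theta\mapsto G_k^\theta(x,x')$ are uniformly Lipschitz. In particular $s$ and $\bar s$ are regular.*

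*Proof.* For $\Psi$ not depending on $\theta$, we have $\nabla\mathbb E_k^\theta\Psi=\operatorname{cov}_k^\theta(\Psi,\nabla\ell_k^\theta)$. By (1), this is at most $Cr\|\Psi\|_\infty$ in norm when $\Psi$ depends on $r$ consecutive coordinates. This proves the claim for $\mu_k^\theta$.

It also shows that $\operatorname{cov}_k^\theta(\nabla\log W_j,\nabla\log W_l)$, which is $O(\varrho^{|j-l|})$, has Lipschitz constant at most $C(1+|j-l|)$. Summation over $j,l$ gives the claims for $I_k$. The Hessian bound follows from $\nabla^2\log Z_k=\mathbb E_k^\theta\nabla^2\ell_k+kI_k$.

Finally, $\nabla\log H_k(x)=\mathbb E_n^\theta[\sum_{j>k}\nabla\log W_j\mid X_k=x]$ has bounded oscillation in $x$, by (1). So the ratios $H_k(x)/H_k(y)$ are uniformly Lipschitz in $\theta$. The function $G_k=W_{k+1}H_{k+1}/\langle\mu_k,R_{k+1}H_{k+1}\rangle$ involves $H_{k+1}$ only through such ratios. ∎

For $\theta\in K$, put

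$$\theta_u=\theta+\frac u{\sqrt k},\qquad\zeta(u)=\frac{L_k^{\theta_u}}{L_k^\theta},\qquad\Delta=\frac{\nabla\log L_k^\theta}{\sqrt k},\qquad Q=\Delta^\top I_k^{-1}\Delta .$$

In this section, $o(1)$ and $o_P(1)$ refer to $k\to\infty$ under $\mathbb P_k^\theta$, uniformly in $\theta\in K$ and $n>k$. The next lemma adapts the method of [13] to these inhomogeneous distributions.

**Lemma 3.2.** *Assume also (I).*

*(a) For large $k$, $I_k\succeq c\,\mathrm{Id}$ on $K$. The variables $Q$ are tight, and uniformly in $\|\phi\|_\infty\le1$,*
$$\mathbb E_k^\theta[\phi(X_k)e^{-Q/2}]=2^{-d/2}\langle\mu_k^\theta,\phi\rangle+o(1).$$

*(b) For every $r$, $\ \sup_{|u|\le r}|\log\zeta(u)-u\cdot\Delta+\frac12u^\top I_ku|=o_P(1)$.*

*(c) The supremum and the integral of $\zeta$ over $\{|u|>r,\ \theta_u\in K\}$ tend to $0$ in probability as $r\to\infty$, uniformly in $\theta\in K$ and in large $k$.*

*Proof.* By compactness, it suffices to prove (a) and (b) along sequences $(k,\theta)$ for which $I_k(\theta)$ has a limit $I$.

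Write $\sqrt k\,\Delta$ as the sum of its martingale differences with respect to $(X_{0:j})_j$. By the Markov property and (1), the $j$-th difference is a bounded function of $(X_{j-1},X_j)$. Its conditional covariance is a bounded function of $X_{j-1}$. The sum of these covariances has mean $kI_k$ and, by (1), variance $O(k)$. The martingale central limit theorem [11, Chapter 3] gives $\Delta\Rightarrow\mathcal N(0,I)$. Azuma's bound gives $\mathbb E_k^\theta e^{u\cdot\Delta}\le e^{C|u|^2}$.

The entries of $k^{-1}\nabla^2\ell_k$ are bounded and have variance $O(1/k)$. By Taylor's formula, $\ell_k^{\theta_u}-\ell_k^\theta$ is therefore the sum of $u\cdot\Delta$, a deterministic term, and a remainder $e(u)$ such that $\sup_{|u|\le r}|e(u)|$ is bounded and $o_P(1)$. Thus

$$\zeta(u)=\frac{e^{u\cdot\Delta+e(u)}}{\mathbb E_k^\theta\,e^{u\cdot\Delta+e(u)}} .$$

By uniform integrability, the denominator tends to $e^{u^\top Iu/2}$ uniformly on $|u|\le r$. This proves (b).

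Since $\mathbb E_k^\theta\zeta(u)=1$, it follows that $\mathbb E_k^\theta\sqrt{\zeta(u)}\to e^{-u^\top Iu/8}$. Assumption (I) reads

$$\mathbb E_k^\theta\sqrt{\zeta(u)}\le Ce^{-c|u|^2}. \tag{9}$$

Letting $|u|\to\infty$ in the limit gives $I\succeq8c\,\mathrm{Id}$. Hence $Q\Rightarrow\chi_d^2$ and $\mathbb E_k^\theta e^{-Q/2}\to2^{-d/2}$. Removing from $\Delta$ its last $\lceil k^{1/4}\rceil$ centred terms $k^{-1/2}\nabla\log W_j$ changes it by $O(k^{-1/4})$. By (1), the covariance of $e^{-Q/2}$ and $\phi(X_k)$ thus tends to $0$. This proves (a).

The Hessian of $\log\zeta$ is bounded, by Lemma 3.1. For $\theta_u\in K$ and large $k$, Jensen's inequality on the unit ball centred at $u$ gives $\sqrt{\zeta(u)}\le C\int_{|u'-u|\le1}\sqrt{\zeta(u')}\,du'$. Both quantities in (c) are therefore at most

$$C\Big(\int_{|u|>r-1,\ \theta_u\in U}\sqrt{\zeta(u)}\,du\Big)^2 .$$

By (9), the mean of this integral tends to $0$ as $r\to\infty$. ∎

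For a regular family $f$, define

$$a_k[f](\theta)=\Big(\frac k{4\pi}\Big)^{d/4}\langle\mu_k^\theta,f_k^\theta\rangle\,J_k(\theta)^{1/2},\qquad F_k[f]=\Big(\int_\Theta\big(L_k^\theta\,f_k^\theta(X_k)\big)^2d\theta\Big)^{1/2}.$$

**Proposition 3.3.** *Under (R), (M) and (I), every regular family satisfies*

$$\mathbb E\,F_k[f]\ge\int_\Theta a_k[f]\,d\theta-o(k^{d/4}).$$

*Proof.* With $\bar L=\int_\Theta L_k^\theta\,d\theta$, we have $\mathbb EF_k=\int_\Theta\mathbb E_k^\theta[F_k/\bar L]\,d\theta$. Let $\theta$ range over a compact subset of the interior of $\Theta$. Lemma 3.2 and Gaussian integration give

$$k^{d/2}\frac{\bar L}{L_k^\theta}=\frac{(2\pi)^{d/2}}{J_k}\,e^{Q/2}+o_P(1),\qquad k^{d/2}\Big(\frac{F_k}{L_k^\theta}\Big)^2=\frac{\pi^{d/2}}{J_k}\,e^{Q}f_k^\theta(X_k)^2+o_P(1).$$

Hence

$$k^{-d/4}F_k/\bar L=(4\pi)^{-d/4}J_k^{1/2}f_k^\theta(X_k)+o_P(1).$$

The left side is nonnegative and the main term is bounded, so $\mathbb E_k^\theta[F_k/\bar L]\ge a_k[f](\theta)-o(k^{d/4})$. Integrate, and exhaust $\Theta$, whose boundary is negligible. ∎

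**Remark 3.4.** Suppose that $W_k^\theta(x,x')$ depends only on $x'$. Then (I) holds as soon as

$$\operatorname{var}(\log W_k^\theta-\log W_k^{\theta'},\nu_k)\ge c|\theta-\theta'|^2\quad\text{for all }k,\theta,\theta' .$$

Indeed, given the even coordinates, the odd ones are independent, with densities in $[c,C]$ relative to the $\nu_j$. The ratio of their densities under $\theta$ and $\theta'$ is proportional to $W_j^\theta/W_j^{\theta'}$. So each odd coordinate has Hellinger affinity at most $1-c|\theta-\theta'|^2$.

Condition (I) also quantifies the failure of a fixed reference $\theta_0$. The factor $\langle\gamma_k^\square,1\rangle\langle\gamma_k^0,1\rangle/\langle\gamma_k,1\rangle^2$ in the asymptotic variance of [15, Proposition 5.5] equals $\mathbb E[(L_k^\theta)^2/L_k^{\theta_0}]$. By Hölder's inequality, it is at least

$$\big[\mathbb E(L_k^\theta L_k^{\theta_0})^{1/2}\big]^{-2}\ge C^{-2}e^{2ck|\theta-\theta_0|^2}.$$

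## 4. LOWER BOUND FOR ARBITRARY SELECTION

From now on (I) is also assumed. For a regular family $f$, set

$$\Lambda_n[f]=\sup\Big\{\sum_{k=1}^{n-1}\Big(\int_\Theta g\,a_k[f]\,d\theta\Big)^2\ :\ \int_\Theta g^2\,d\theta=1\Big\}.$$

This is the largest eigenvalue of the kernel $\sum_ka_k(\theta)a_k(\theta')$ on $L^2(\Theta)$. The kernel is nonnegative and has finite rank, so the supremum is attained at an eigenfunction $g\ge0$:

$$\Lambda_n[f]\;g=\sum_{k=1}^{n-1}b_k\,a_k[f],\qquad b_k=\int_\Theta g\,a_k[f]\,d\theta . \tag{10}$$

This identity extends $g$ to $K$.

**Lemma 4.1.** *Let $f$ be regular with $f\ge s$. For large $n$,*

$$cn^{1+d/2}\le\Lambda_n[f]\le Cn^{1+d/2},$$

*and the functions $g$ are bounded and equicontinuous. If moreover $f\ge\alpha>0$, then $g\ge c_\alpha$ on $K$, and $b_k\ge c_\alpha k^{d/4}$ for large $k$.*

*Proof.* The upper bound follows from $a_k\le Ck^{d/4}$.

Under $\mathbb P_n^\theta$, the transition out of $X_k=x$ has density $G_k^\theta/h_k^\theta$ with respect to $P_{k+1}(x,\cdot)$. This density is bounded below, and its $L^2$ distance to $1$ is $s_k^\theta(x)/h_k^\theta(x)$. Bounding relative entropy by the $\chi^2$ divergence, the transitions for $\theta$ and $\theta'$ have relative entropy at most $C(s_k^\theta+s_k^{\theta'})(x)$. All the marginals involved are comparable with $\nu_k$. The chain rule therefore gives

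$$\mathrm{KL}(\mathbb P_n^\theta\,\|\,\mathbb P_n^{\theta'})\le C+C\sum_{k=0}^{n-1}\big(\langle\mu_k^\theta,s_k^\theta\rangle+\langle\mu_k^{\theta'},s_k^{\theta'}\rangle\big).$$

By Jensen's inequality and (I), the left side is at least $2cn|\theta-\theta'|^2-C$. Integration over $\Theta^2$ yields $\sum_k\int_\Theta\langle\mu_k,s_k\rangle\,d\theta\ge cn$ for large $n$. The terms are bounded, so a bound of the same form holds for the sum over $k\ge c'n$, with $c'$ small. A constant $g$, Lemma 3.2(a) and the Cauchy–Schwarz inequality now give $\Lambda_n[f]\ge cn^{1+d/2}$.

The functions $k^{-d/4}a_k$ are bounded and equicontinuous, and $b_k\le Ck^{d/4}$. By (10), $g$ is bounded and equicontinuous too. In particular $\int_\Theta g\ge1/\|g\|_\infty\ge c$. If $f\ge\alpha$, then $a_k\ge c\alpha k^{d/4}$ on $K$ for large $k$. This bounds $b_k$ from below, and then $g$ by (10). ∎

**Theorem 4.2.** *Assume (R), (M) and (I). As $n\to\infty$, uniformly in $N\ge1$,*

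$$\mathcal V_{n,N}\ge(1-o(1))\,\frac{\Lambda_n[s]}N,\qquad\mathcal V_{n,N}^{\rm mult}\ge(1-o(1))\,\frac{\Lambda_n[\bar s]}{N+n+1}.$$

*In particular, for large $n$, every scheme satisfies $\sup_\Theta V\ge cn^{1+d/2}/N$.*

*Proof.* We may assume $\sup_\Theta V<\infty$. Keeping only the mutation increments $M_{k+1}-\hat M_k$ of the martingale gives

$$V(\theta)\ge\sum_{k=1}^{n-1}\mathbb E\sum_i\big(\hat q_k^i(\theta)\,s_k^\theta(\xi_k^{\tau^i})\big)^2 .$$

Let $g$ be the eigenfunction for $f=s$. Put $\beta_k^i(\theta)=g(\theta)\,\hat q_k^i(\theta)\,s_k^\theta(\xi_k^{\tau^i})$, and let $\|\cdot\|$ be the norm of $L^2(\Theta)$. Integrate against the probability density $g^2$. Since there are at most $N$ particles,

$$\sup_\Theta V\ge\sum_k\mathbb E\sum_i\|\beta_k^i\|^2\ge\frac1N\sum_k\Big(\mathbb E\sum_i\|\beta_k^i\|\Big)^2 .$$

Define the path function $\Psi^\theta=g(\theta)L_k^\theta s_k^\theta(X_k)/F_k[gs]$, with $0/0=0$. On every path, $\theta\mapsto\Psi^\theta$ has norm at most $1$. By the Cauchy–Schwarz inequality and (2),

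$$\mathbb E\sum_i\|\beta_k^i\|\ge\int_\Theta\mathbb E\sum_i\beta_k^i(\theta)\,\Psi^\theta(\xi_k^{\bullet,\tau^i})\,d\theta=\int_\Theta\mathbb E\big[g(\theta)L_k^\theta s_k^\theta(X_k)\Psi^\theta\big]d\theta=\mathbb EF_k[gs]. \tag{11}$$

The family $gs$ is regular by Lemma 4.1. Proposition 3.3 therefore bounds (11) below by $b_k-o(k^{d/4})$. Since $\sum_kb_k^2=\Lambda_n[s]\ge cn^{1+d/2}$, the first claim follows.

For a multinomial scheme, sum (4) over $k$ and use $\mathbb EM_k^2\le1+V$. This gives

$$(N+n+1)\,V(\theta)\ge\sum_{k=1}^{n-1}\mathbb E\sum_j\frac{(q_k^j(\theta)\,\bar s_k^\theta(\xi_k^j))^2}{w_k^j}-(n+1).$$

Now let $g$ be the eigenfunction for $\bar s$, and put $\beta_k^j=g\,q_k^j\,\bar s_k(\xi_k^j)$. The $w_k^j$ have sum $1$ and do not depend on $\theta$, so $\sum_j\|\beta_k^j\|^2/w_k^j\ge(\sum_j\|\beta_k^j\|)^2$. The proof ends as in (11). ∎

## 5. PARTICLE APPROXIMATION USING A MIXTURE OF MODELS

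In this section $n\to\infty$ and $N/n^{1+d/2}\to\infty$. Fix a regular family $f$ with $f\ge s$ and $f\ge\alpha>0$. Let $a_k,g,b_k$ be as in (10), and fix $\delta\in(0,\delta_0)$. For $k\ge\sqrt n$, define a probability density on $\Theta_\delta$ by

$$\rho_k=\frac{g\,a_k}{\int_{\Theta_\delta}g\,a_k\,d\theta}.$$

By Lemma 4.1, these densities are equicontinuous and bounded above and below. Since $\Theta_\delta\setminus\Theta$ has volume $O(\delta)$, the denominator is at most $(1+C_\alpha\delta)b_k$. Thus (10) gives

$$\sum_{\sqrt n\le k<n}\frac{a_k(\theta)^2}{\rho_k(\theta)}\le(1+C_\alpha\delta)\,\Lambda_n[f]\qquad\text{for every }\theta\in\Theta . \tag{12}$$

Take the maxima in (6) over $K$. Use $w_k=w_k^{\max}$ for $k<\sqrt n$, and afterwards

$$w_k^i=\delta\,w_k^{{\max},i}+(1-\delta)\int_{\Theta_\delta}\frac{v_k^i(\theta)f_k^\theta(\xi_k^i)}{\sum_jv_k^j(\theta)f_k^\theta(\xi_k^j)}\,\rho_k(\theta)\,d\theta . \tag{13}$$

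The first term is a defensive component in the sense of [12]. It makes (8) available.

**Lemma 5.1.** *Consider a binned scheme with these weights and $N'\ge N/2$. Uniformly in $\theta\in\Theta$ and $\sqrt n\le k<n$,*

$$T_k(\theta):=\mathbb E\sum_i\frac{(q_k^i(\theta)f_k^\theta(\xi_k^i))^2}{w_k^i}\le\frac{a_k(\theta)^2}{(1-\delta)\rho_k(\theta)}+o(k^{d/2}).$$

*Proof.* Tag a particle $\iota$ by defining $\tilde{\mathbb E}\,\Psi(\iota)=\mathbb E\sum_iq_k^i(\theta)\Psi(i)$, where $\Psi(i)$ may depend on the whole system up to time $k$. By (2), this defines a probability $\tilde{\mathbb P}$ under which the tagged path has distribution $\mathbb P_k^\theta$. Evaluate $\zeta$ and $Q$ on this path.

Under $\tilde{\mathbb P}$, the particle system has density $\Sigma=\sum_iq_k^i(\theta)$ relative to its original law. By (8), $\Sigma\to1$ in $L^2(\mathbb P)$. So events of vanishing probability keep this property under $\tilde{\mathbb P}$. Using also (7),

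$$\tilde{\mathbb E}|\Sigma-1|\to0,\qquad q_k^\iota(\theta)/w_k^\iota\le C\delta^{-1}k^{d/2}\,\Sigma . \tag{14}$$

Put $m(\theta')=\langle\mu_k^{\theta'},f_k^{\theta'}\rangle$ and $\Gamma(\theta')=\langle\gamma_k^{\theta',N},f_k^{\theta'}\rangle/\langle\gamma_k^{\theta'},f_k^{\theta'}\rangle$. By (3), $q_k^\iota(\theta_u)=q_k^\iota(\theta)\zeta(u)$. For fixed $r$ and large $n$, (13) therefore gives

$$\frac{k^{d/2}\,w_k^\iota}{q_k^\iota(\theta)}\ge(1-\delta)\int_{|u|\le r}\zeta(u)\,\frac{\rho_k(\theta_u)\,f_k^{\theta_u}(\xi_k^\iota)}{m(\theta_u)\,\Gamma(\theta_u)}\,du .$$

We have $1/\Gamma\ge1-|\Gamma-1|$, and $\int_{|u|\le r}|\Gamma(\theta_u)-1|\,du\to0$ in probability by (8). Moreover $\sup_{|u|\le r}\zeta(u)$ is tight. Using equicontinuity and Lemma 3.2(b), and then letting $r$ grow, we obtain

$$\frac{k^{d/2}\,w_k^\iota}{q_k^\iota(\theta)}\ge(1-\delta)\,\frac{\rho_k(\theta)f_k^\theta(\xi_k^\iota)}{m(\theta)}\,\frac{(2\pi)^{d/2}}{J_k(\theta)}\,e^{Q/2}-o_P(1).$$

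The main term is bounded away from zero, so

$$\frac{q_k^\iota(\theta)\,f_k^\theta(\xi_k^\iota)^2}{k^{d/2}\,w_k^\iota}\le\frac{m(\theta)J_k(\theta)}{(1-\delta)(2\pi)^{d/2}\rho_k(\theta)}\,f_k^\theta(\xi_k^\iota)\,e^{-Q/2}+o_P(1).$$

The left side has $\tilde{\mathbb E}$-mean $k^{-d/2}T_k(\theta)$, and it is uniformly integrable by (14). By Lemma 3.2(a), the mean of $f_k^\theta(\xi_k^\iota)e^{-Q/2}$ is $2^{-d/2}m(\theta)+o(1)$. This proves the claim. ∎

**Theorem 5.2.** *Assume (R), (M) and (I). If $n\to\infty$ and $N/n^{1+d/2}\to\infty$, then*

$$\mathcal V_{n,N}\sim\frac{\Lambda_n[s]}N\qquad\text{and}\qquad\mathcal V_{n,N}^{\rm mult}\sim\frac{\Lambda_n[\bar s]}N .$$

*Proof.* The lower bounds are in Theorem 4.2. In both constructions below, one bin is used for $k<\sqrt n$. By (5), (7) and (8), these times contribute $o(n^{1+d/2}/N)$ to $V$.

*Multinomial schemes.* Take $f=\bar s$, which is bounded below. By (4), Lemma 5.1 and (12),

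$$N\sup_\Theta V\le\frac{1+C\delta}{1-\delta}\,\Lambda_n[\bar s]+o(n^{1+d/2}).$$

Since $\delta$ is arbitrary, the second equivalence follows.

*General schemes.* Take $f=s+\alpha$ with $0<\alpha<1$, so that $\Lambda_n[f]\le\Lambda_n[s]+C\alpha n^{1+d/2}$. Lemma 5.1 controls the first sum in (5). We construct bins that make the second sum negligible.

Fix $\eta\in(0,1)$. Cut $K$ into $O(k^{d/2}\eta^{-d})$ cells of diameter at most $\eta/\sqrt k$, and mark a point in each. Let $\hat\theta^i$ be a measurably chosen maximizer of $\theta\mapsto L_k^\theta(\xi_k^{\bullet,i})$ on $K$. Two particles share a bin when

- their maximizers lie in the same cell, whose marked point we call $t$,
- their values of $\log\big(\pi_k^i(t)h_k^t(\xi_k^i)/w_k^i\big)$, and of each entry of $k^{-1}\nabla^2\ell_k^t(\xi_k^{\bullet,i})$, lie in the same intervals of the grid $\eta\mathbb Z$.

The Hessian entries are bounded. The logarithm is at most $O(\log k)$, by (7). It is at least $-O(k)$, because $w_k^i\le C_\alpha\max_K\pi_k^i$ and $\log\pi_k^i$ is $Ck$-Lipschitz. For fixed $\alpha,\delta,\eta$, the number of bins is thus $O(n^{1+d/2})=o(N)$, and we can take $N'\sim N$.

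Fix $\theta\in\Theta$ and use the tagged particle of Lemma 5.1. By Lemma 3.2(c), the event $\{|\hat\theta^\iota-\theta|\le r/\sqrt k\}$ has $\tilde{\mathbb P}$-probability at least $1-\varepsilon(r)$, where $\varepsilon(r)\to0$ as $r\to\infty$.

On this event and for large $n$, every particle $j$ in the bin of $\iota$ has its maximizer in the interior of $K$. By Lemma 3.1, $|\nabla\log L_k^t(\xi_k^{\bullet,j})|\le C\eta\sqrt k$. Consider the difference $\ell_k(\xi_k^{\bullet,j})-\ell_k(\xi_k^{\bullet,\iota})$ as a function of the parameter. At $t$, its gradient is $O(\eta\sqrt k)$ and its Hessian is $O(\eta k)$. Its third derivatives are $O(k)$ everywhere.

By the definition of the bins, $|\log(\Phi^j/\Phi^\iota)|\le\eta$ at the parameter $t$. Since $|t-\theta|\le(r+1)/\sqrt k$, Taylor's formula and the Lipschitz continuity of $\log h_k$ give, at the parameter $\theta$,

$$|\log(\Phi^j/\Phi^\iota)|\le C\eta(1+r)^2+C(1+r)^3/\sqrt k .$$

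By (14), the mean of the second sum in (5) therefore satisfies

$$\tilde{\mathbb E}\big[h_k(\xi_k^\iota)(\Phi^\iota-\Phi^\iota_{\min})\big]\le C\delta^{-1}k^{d/2}\big[\eta(1+r)^2+\varepsilon(r)+o(1)\big].$$

Summing over $k$ and using (12), we get

$$N'\sup_\Theta V\le\frac{1+C_\alpha\delta}{1-\delta}\,\Lambda_n[s+\alpha]+C\delta^{-1}n^{1+d/2}\big[\eta(1+r)^2+\varepsilon(r)+o(1)\big].$$

Divide by $\Lambda_n[s]\ge cn^{1+d/2}$. Then let, in this order, $n\to\infty$, $\eta\to0$, $r\to\infty$, $\delta\to0$ and $\alpha\to0$. ∎

Suppose now that $P_k=P$ and $W_k^\theta=W^\theta$ for $k\ge1$. The kernel $R^\theta$ is bounded above and below by multiples of one probability distribution. The Perron–Frobenius theorem for such kernels [2] provides $\lambda_\theta>0$, a bounded positive function $h^\theta$, and a probability distribution $\mu^\theta$ with $\langle\mu^\theta,h^\theta\rangle=1$, such that

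$$\lambda_\theta^{-k}(R^\theta)^k\phi(x)\to h^\theta(x)\langle\mu^\theta,\phi\rangle\quad\text{uniformly in }x\text{ and }\|\phi\|_\infty\le1. \tag{15}$$

Put $G^\theta(x,x')=W^\theta(x,x')h^\theta(x')/\lambda_\theta$, and define

$$\sigma(\theta)=\int\mu^\theta(dx)\operatorname{var}\big(G^\theta(x,\cdot),P(x,\cdot)\big)^{1/2},\qquad\bar\sigma(\theta)=\int\mu^\theta(dx)\,\big\langle P(x,\cdot),G^\theta(x,\cdot)^2\big\rangle^{1/2}.$$

**Proposition 5.3.** *For a time-homogeneous model satisfying (R), (M) and (I), the limit $I(\theta)=\lim_kI_k(\theta)$ exists. If $n\to\infty$ and $N/n^{1+d/2}\to\infty$, then*

$$\mathcal V_{n,N}\sim\frac{n^{1+d/2}}{N}\,\frac1{(1+\frac d2)(4\pi)^{d/2}}\int_\Theta\sigma^2(\theta)\sqrt{\det I(\theta)}\,d\theta .$$

*The same formula holds for $\mathcal V_{n,N}^{\rm mult}$, with $\bar\sigma$ in place of $\sigma$.*

*Proof.* By (15), $\mu_k^\theta\to\mu^\theta$ in total variation and $G_k^\theta\to G^\theta$ uniformly, as $k$ and $n-k$ tend to infinity. Hence $\langle\mu_k^\theta,s_k^\theta\rangle\to\sigma(\theta)$.

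Again by (15), under $\mathbb P_k^\theta$ a block of fixed length far from both ends converges in total variation to a block of the stationary chain with transition $P(x,dx')G^\theta(x,x')/h^\theta(x)$. With the covariance decay (1), this proves the convergence of $I_k(\theta)$.

Put $a_k^*=(k/4\pi)^{d/4}\sigma\,(\det I)^{1/4}$. Dominated convergence gives $\sum_k\|a_k[s]-a_k^*\|^2=o(n^{1+d/2})$. Now $\Lambda_n[s]^{1/2}$ is the norm of the operator $g\mapsto(\int_\Theta ga_k[s])_k$. Replacing $a_k[s]$ by $a_k^*$ changes this norm by $o(n^{1/2+d/4})$. The new operator has rank one, and its squared norm is

$$\sum_{k<n}\Big(\frac k{4\pi}\Big)^{d/2}\int_\Theta\sigma^2\sqrt{\det I}\,d\theta .$$

Theorem 5.2 concludes. The argument for $\bar s$ is identical. ∎

**Remark 5.4.** Take fair coin tosses $X_k=\pm1$, with $W_k^\theta(x,x')=e^{\theta x'}$ and $\Theta=[-b,b]$. Then $\sigma^2=\tanh^2\theta$, $\bar\sigma^2=1+\tanh^2\theta$ and $I=\cosh^{-2}\theta$. With $\beta=\arcsin(\tanh b)$, in the regime of Proposition 5.3,

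$$\mathcal V_{n,N}\sim\frac{\beta-\sin\beta\cos\beta}{3\sqrt\pi}\,\frac{n^{3/2}}N,\qquad\mathcal V_{n,N}^{\rm mult}\sim\frac{3\beta-\sin\beta\cos\beta}{3\sqrt\pi}\,\frac{n^{3/2}}N .$$

## 6. CONCLUSION

For smooth, strongly mixing and identifiable families, one particle system can be both regular and uniformly accurate in the parameter. Compared with a single model, the number of particles must be multiplied by a factor of order $n^{d/2}$, and no unbiased way of sharing particles among the models avoids this factor.

The two resampling rules serve different purposes. The rule (6) is computed from the particles alone, and its bounds hold for all $n$ and $N$. The rule (13), with or without bins, uses exact quantities of the model, and its role is to show that the constants in the lower bounds cannot be improved. In the time-homogeneous case, its mixing density is, in the limit, the Jeffreys prior of the path distributions multiplied by $\sigma^2$ or $\bar\sigma^2$.

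The results count particles, and do not include the arithmetic needed to handle functions of $\theta$. The lower bounds concern schemes in which weight passes from parent to offspring and moves are drawn independently from the given kernels. They do not cover adapted proposals, quasi-random moves, reweighting across lineages by means of transition densities, or biased interpolation of the log-likelihood.
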